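\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mass}{\mathsf{M}}
\newcommand{\tail}{\mathsf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xs}{x^\star}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\diag}{diag}

\title{The Cost of Not Stopping Early: A Phase Diagram for\\ Mirror Descent in Noisy Sparse Phase Retrieval}
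\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror descent with the hyperbolic entropy solves noisy sparse phase retrieval at a nearly minimax rate when it is stopped early. This paper determines how much is lost when it is never stopped. Consider $m$ Gaussian measurements of a $k$-sparse unit vector in $\R^n$, with $n$ polynomially larger than $m$, and write the mirror map parameter as $\beta=m^{-1/2}(m/n)^b$ with $b>1$. We prove that mirror descent on the amplitude loss converges to an interpolator. After rescaling, its squared error plus the minimax level $k/m$ equals $k/m+(m/n)^{\chi(b)}$ up to polylogarithmic factors, where $\chi(b)$ is $3-2b$ for $b\le4/3$, is $(2-b)^2/(4b-4)$ for $4/3\le b\le2$, and is zero for $b\ge2$. The result requires a small constant noise level (depending on $b$), a bounded noise density, non-zero entries of size $\gtrsim k^{-1/2}$, and $k\le\min\{m^{1/3-\epsilon},(n/m)^{b-1}\}$. For $\beta\le m^{3/2}/n^2$ we show that early stopping is also necessary for the intensity loss. The same exponent $\chi$ governs two-layer diagonal linear networks in sparse regression.
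\end{abstract}

\section{Introduction}
Phase retrieval asks for a signal $\xs\in\R^n$ given the observations
\begin{equation}\label{eq:model}
Y_j=(A_j^\top\xs)^2+\varepsilon_j,\qquad j=1,\dots,m.
\end{equation}
If $\xs$ is $k$-sparse, accurate estimation is possible with $m\ll n$, for instance by thresholded gradient methods \cite{CLM16,WZGAC18}. Building on their noiseless analysis \cite{WR20}, Wu and Rebeschini \cite{WR21} showed that sparsity need not be imposed at all. Mirror descent with the hyperbolic entropy, applied to an unregularized risk, reaches a squared error of order $k\log n/m$, provided that the parameter $\beta$ of the mirror map is very small and the algorithm is stopped at the right time.

That analysis ends at the stopping time, and the simulations in \cite{WR21} indicate that the error grows afterwards. Two sources of regularization are therefore at work, the geometry and the stopping rule, and it is natural to ask what each contributes. To separate them, one has to know the error of the algorithm when it is run forever, as a function of $\beta$ and of the overparametrization $n/m$.

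We determine this function, with matching upper and lower bounds, in the polynomial regime $n^{\epsilon}\le m\le n^{1-\epsilon}$ and for all polynomial scales of $\beta$ below $\sqrt m/n$. The cost of not stopping is an explicit power $(m/n)^{\chi(b)}$, with three phases. In the first, the noise is spread over many small coordinates. In the second, the error is carried by false positives that have grown to the noise level. In the third, the error no longer decays polynomially. The result concerns discrete-time mirror descent on the amplitude loss. It assumes a small constant noise level, the minimum signal condition of \cite{WR21}, and a sparsity below both $m^{1/3}$ and $(n/m)^{b-1}$. The lower bound in the third phase also covers the loss used in \cite{WR21}, and proves that early stopping is necessary for the values of $\beta$ considered there.

The closest earlier results concern interpolation in linear regression \cite{BLLT20}. With isotropic features, every interpolator has squared error $\gtrsim m/n$ \cite{MVSS20}, and the minimum $\ell_1$-norm interpolator has squared error of order $1/\log(n/m)$ \cite{CL22,WDY22}. Minimum $\ell_p$-norm interpolators with $p>1$ can attain polynomial rates \cite{DRSY22}; see also \cite{ALSS26}. Zhou and Ge \cite{ZG23} obtained a nearly minimax interpolator by adding a separately scaled linear term to a diagonal linear network. The unmodified network selects the interpolator of least hyperbolic entropy \cite{W20}. Its trajectory has been related to the lasso path \cite{B25} and studied by dynamical mean-field theory \cite{NI25}, but we are not aware of a determination of its risk across the polynomial regime. We obtain one as a by-product.

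Phase retrieval adds a difficulty that has no linear counterpart. The interpolators form an exponentially large union of affine spaces, one for each choice of signs, and the trajectory decides which one is reached. No convex program describes the limit, so the dynamics must be followed through the whole overfitting period. We show that the small coordinates act as a ridge penalty, and that this penalty slows an internal clock of the algorithm and freezes the signs of the predictions.

Sections \ref{sec:spr} and \ref{sec:md} describe the model and the algorithm. Section \ref{sec:main} states the results and Section \ref{sec:proofs} proves them. Supporting lemmas are proved in the Appendix.

\textbf{Notation.} The matrix $A\in\R^{m\times n}$ has rows $A_j$ and columns $a_i$. The support of $\xs$ is $\S$, and $x_{\mathcal I}$ is the vector $x$ with the entries outside $\mathcal I$ set to zero. Products and scalar functions of vectors act entrywise, $\sgn(0)=1$, and $\|\cdot\|$ is the Euclidean or operator norm. We put $L=\log n$, $N=n/m$, $\dist(\xs,x)=\min_\pm\|x\pm\xs\|$, and $\tail(z)=\P[|Z|>z]$ for a standard normal $Z$. Constants $c,C>0$ depend only on the parameters $b,\epsilon_0,c_\star$ below, while $c',C'$ may also depend on the noise law. We write $f\la f'$ if $f\le L^Cf'$ for all large $n$. High probability means probability tending to one as $n\to\infty$.

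\section{Sparse phase retrieval}\label{sec:spr}
The vectors $A_j\sim\mathcal N(0,I_n)$ are independent, and the noise is independent of them. Let $y_j=\sqrt{\max\{Y_j,0\}}$. Two empirical risks are common, the amplitude loss and the intensity loss:
\begin{equation}\label{eq:loss}
F(x)=\frac1{2m}\sum_{j=1}^m\big(|A_j^\top x|-y_j\big)^2,\qquad F_{\rm int}(x)=\frac1{4m}\sum_{j=1}^m\big((A_j^\top x)^2-Y_j\big)^2 .
\end{equation}
For $m<n$ they have the same global minimizers, namely the solutions of $|Ax|=y$. We call these solutions interpolators. The loss $F$ is used in \cite{WZGAC18}. The analysis of \cite{WR21} concerns $F_{\rm int}$ and leaves the non-smooth loss $F$ aside.

Taking square roots distorts the scale of the signal slightly, so we assess a non-zero vector $x$ through its rescaling
\[
\widehat x=\Big|\frac1m\sum_{j=1}^mY_j\Big|^{1/2}\frac{x}{\|x\|}.
\]

\section{Mirror descent algorithm}\label{sec:md}
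The hyperbolic entropy \cite{GHS20} is $\Phi(x)=\sum_i\big(x_i\arcsinh(x_i/\beta)-\sqrt{x_i^2+\beta^2}\big)$. Its Bregman divergence is $D_\Phi(x,x')=\Phi(x)-\Phi(x')-\langle\nabla\Phi(x'),x-x'\rangle$. In the dual variable $\theta^t=\nabla\Phi(X^t)$, mirror descent on $F$ with step size $\eta$ reads
\begin{equation}\label{eq:md}
X^t=\beta\sinh\theta^t,\qquad r^t=\sgn(AX^t)\,y-AX^t,\qquad\theta^{t+1}=\theta^t+\frac\eta mA^\top r^t .
\end{equation}
We start from the coordinate selected in \cite{WR21}, with a scale suited to $F$:
\begin{equation}\label{eq:init}
I_0\in\arg\max_i\sum_jY_jA_{ji}^2,\qquad X^0_{I_0}=\frac1m\sum_jy_j|A_{jI_0}|,\qquad X^0_i=0\quad(i\ne I_0).
\end{equation}
Note that $\|r^t\|^2=2mF(X^t)$, and that $\theta^t=\theta^0+A^\top\lambda^t$ with $\lambda^t=\frac\eta m\sum_{\tau<t}r^\tau$.

\section{Main results}\label{sec:main}
\begin{assumption}\label{ass}
Fix $\epsilon_0\in(0,1/3)$ and $c_\star>0$. The signal has norm one and $k$ non-zero entries, each of modulus at least $c_\star/\sqrt k$. We have $n^{\epsilon_0}\le m\le n^{1-\epsilon_0}$ and $k\le m^{1/3-\epsilon_0}$. The $\varepsilon_j$ are i.i.d.\ from a centered law that does not depend on $n$, has a bounded density, and has finite sub-exponential norm $\sigma=\sup_{p\ge1}p^{-1}(\E|\varepsilon_1|^p)^{1/p}$.
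\end{assumption}
We parametrize $\beta$ and define the exponent $\chi$ by
\begin{equation}\label{eq:chi}
\beta=\frac1{\sqrt m}\Big(\frac mn\Big)^b,\qquad
\chi(b)=\begin{cases}3-2b,&1<b\le4/3,\\[1mm] \dfrac{(2-b)^2}{4(b-1)},&4/3\le b\le2,\\[2mm] 0,&b\ge2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Fix $b>1$. There are $\sigma_0,C>0$, depending only on $b,\epsilon_0,c_\star$, with the following property. Let Assumption \ref{ass} hold with $\sigma\le\sigma_0$ and $k\le(n/m)^{b-1}$, and let $0<\eta\le L^{-25}$. With high probability, the iterates \eqref{eq:md}--\eqref{eq:init} converge to an interpolator $X^\infty$, and
\begin{equation}\label{eq:main}
L^{-C}\Big[\frac km+\Big(\frac mn\Big)^{\chi(b)}\Big]\le\dist\big(\xs,\widehat{X^\infty}\big)^2+\frac km\le L^{C}\Big[\frac km+\Big(\frac mn\Big)^{\chi(b)}\Big].
\end{equation}
\end{theorem}

In the third phase the obstruction lies in the mirror map, and the trajectory plays no role.

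\begin{theorem}\label{thm:frozen}
Let Assumption \ref{ass} hold and let $0<\beta\le m^{3/2}/n^2$. With high probability, $\dist(\xs,x)\ge L^{-C}$ for every $x$ that has both of the following properties:
\begin{enumerate}
\item[(i)] there is $\lambda\in\R^m$ with $x_i=\beta\sinh(a_i^\top\lambda)$ for all $i\notin\S$;
\item[(ii)] $A_j^\top x\in\{0,y_j,-y_j\}$ for all $j$.
\end{enumerate}
\end{theorem}
Property (i) holds for all iterates and limits of mirror descent on any function of $Ax$, if the initial point is supported on $\S$. Property (ii) holds at all stationary points of $F_{\rm int}$, because $A$ has full row rank. Theorem \ref{thm:frozen} therefore applies to any limit of the algorithm of \cite{WR21}, which uses $\beta\lesssim n^{-3}$.

\begin{theorem}\label{thm:linear}
Fix $b>1$, let $\xs,k,m,n$ be as in Theorem \ref{thm:main}, and observe $Y=A\xs+\xi$ with independent noise $\xi\sim\mathcal N(0,\sigma^2I_m)$, where $\sigma\in(0,1/2]$ is fixed. Let $x^\dagger$ minimize $\Phi$ subject to $Ax=Y$. With high probability, \eqref{eq:main} holds with $\|x^\dagger-\xs\|$ in place of the distance.
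\end{theorem}
By \cite[Theorem 1]{W20}, $x^\dagger$ is the interpolator selected by gradient flow on the diagonal linear network $x=u^2-v^2$ when all weights start at $\sqrt{\beta/2}$.

\textbf{When is early stopping needed?} At a fixed Gaussian noise level, $k/m$ is the minimax squared error up to a logarithm, and early stopping attains it \cite{WR21}. Under the hypotheses of Theorem \ref{thm:main}, the limit matches this benchmark up to logarithms exactly when $(n/m)^{\chi(b)}$ is at least $m/k$ up to logarithms. For example, let $k$ be bounded, $n=m^4$ and $\beta=n^{-a}$ with $a>7/8$. Not stopping costs at most logarithms for $a\le9/8$ and a power of $m$ for $a>9/8$. For $a\ge13/8$ the whole polynomial rate is lost.

\textbf{Role of the mirror map parameter.} With early stopping, decreasing $\beta$ only lengthens the run \cite{WR21}. At convergence it increases the error. As $b\downarrow1$, the exponent approaches that of the lower bound $m/n$ for arbitrary interpolators \cite{MVSS20}.

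\subsection{Proof ideas}
The exponent has a simple heuristic. Let $\gamma_i$ be the standardized correlation between column $i$ and the noise. Off the support we expect $|X_i^t|\approx\min\{\beta e^{R_t|\gamma_i|},m^{-1/2}\}$, where $R_t$ is a rescaled time. These coordinates jointly fit a fraction $\phi_t\approx N^{1-b}e^{R_t^2/2}$ of the noise, and $R_t$ advances at a speed proportional to $1-\phi_t$. Hence the clock halts at $R^2\approx2(b-1)\log N$.

The fit comes mostly from scores $|\gamma_i|\approx R$, and the squared error from scores $|\gamma_i|\approx2R$. Coordinates saturate at the score $b\log N/R$, which equals $2R$ at $b=4/3$ and equals $R$ at $b=2$. This is the mechanism of freezing in the random energy model \cite{D81}.

Three ingredients turn this picture into a proof. First, the small coordinates contribute to $AX^t$ a vector that is almost parallel to $\lambda^t$, uniformly over all possible $\lambda^t$. This is a non-linear form of self-induced regularization \cite{BMR21}. Second, that contribution pulls each predicted sign towards its own time average, so new sign errors become rare as $\phi_t$ grows. Third, we control the large coordinates by the sum of a primal and a dual potential, in the spirit of analyses of inverse scale space flows \cite{ORXYY16}. The warm-up uses the variational coherence approach of \cite{WR21}.

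\section{Proofs}\label{sec:proofs}
Write $Z=A_1^\top\xs$ and $\nu=(\E|\varepsilon_1|)^{1/2}\le\sqrt\sigma$. Since $|y_1-|Z||\le|\varepsilon_1|^{1/2}$, the number $\alpha=\E[y_1|Z|]$ satisfies $|\alpha-1|\le\nu$. Put
\[
\bar x=\alpha\xs,\quad g=A\bar x,\quad s^\star=\sgn g,\quad\xi=s^\star y-g,\quad\zeta=A^\top\xi/m,\quad\varsigma=\|\xi\|/\sqrt m .
\]
Then $\E\zeta=0$. Both $\varsigma$ and $\min_\varrho\|y-\varrho|A\xs|\|/\sqrt m$ converge in probability to the same number $\varsigma_0\in(0,\nu]$. Throughout, $n$ is large and we work on the events of the lemmas. Except in Theorem \ref{thm:frozen}, $\nu$ is small. The first lemma collects standard estimates.

\begin{lemma}\label{lem:std}
With high probability the following hold.
\begin{enumerate}
\item[(a)] The entries of $y,g,\xi$ have modulus at most $L$, $\|y\|\le2\sqrt m$ when $\nu$ is small, $\|\zeta\|_\infty\le C'\sqrt{L/m}$, and $(\xs_{I_0})^2\ge1/(2k)$. Also $\#\{j:|g_j|\le s\}\le Cms$ for all $s\ge m^{-1/2}$ when $\nu$ is small.
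\item[(b)] We have $\frac n2I\preceq AA^\top\preceq2nI$, and the first $2m$ columns have least singular value at least $c\sqrt m$. Uniformly over $(m/L^2)$-sparse $x$, $\|Ax\|^2=(1+o(1))m\|x\|^2$. Every $p\times p'$ submatrix of $A$ has norm at most $C\sqrt{(p+p')L}$.
\item[(c)] For all $u\in\R^m$ and $x\in\R^n$,
\begin{gather}
|u^\top Ax|\le CL\big(\|u\|_1\|x\|+\|u\|\|x\|_1\big),\label{eq:chevet}\\
\|Ax\|\le C\sqrt m\|x\|+CL\|x\|_1,\qquad\sqrt m\|x\|\le C\|Ax\|+CL\|x\|_1.\label{eq:block}
\end{gather}
\item[(d)] If $x$ is $p$-sparse and $\|x\|\le3$, then at most $p$ entries of $Ax$ exceed $L$ in modulus, and these entries have norm at most $C\sqrt{pL}$.
\item[(e)] Let $m_0=CmL$. Every set $\{a:|a^\top u|>s,\ |a^\top u'|>s'\}\subset\R^m$ of standard Gaussian measure $P$ contains between $nP/4-m_0$ and $2nP+m_0$ of the columns $a_i$, $i\notin\S$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:conv}
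In the setting of Theorem \ref{thm:main}, let $H_t=A\diag(\beta\cosh\theta^t)A^\top\succeq\frac{\beta n}2I$. With high probability, for all $t$,
\[
\|X^t\|\le CL^2,\quad\|\theta^{t+1}-\theta^t\|_\infty\le C\eta,\quad\|r^{t+1}\|\le\Big(1-\frac{\eta}{3m}\lambda_{\min}(H_t)\Big)\|r^t\|\le C\sqrt m.
\]
Hence $X^t$ converges to an interpolator, and $\|\lambda^\infty-\lambda^t\|\le6\|r^t\|/(\beta n)$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:frozen}, and of Theorem \ref{thm:main} for $b\ge2$}\label{sec:frozen}
Let $\beta\le m^{3/2}/n^2$ and fix $\delta>0$. We claim that every vector $v=(\beta\sinh A^\top\lambda)_{\S^c}$ satisfies
\begin{equation}\label{eq:frozen}
\|Av\|\ge\delta\sqrt m\quad\Longrightarrow\quad\|v\|\ga1 .
\end{equation}
We may assume $\|v\|\le L^{-2}$. Then \eqref{eq:block} gives $\|v\|_1\ge c\delta\sqrt m/L$. Let $R=\|\lambda\|$, define $z_0$ by $n\tail(z_0)=8m_0$, and let $J=\{i\notin\S:|a_i^\top\lambda|>Rz_0\}$. By Lemma \ref{lem:std}(e), $m_0\le|J|\le17m_0$, so $\|v_J\|_1\le C\sqrt mL^{-3/2}$. For $z\le z_0$, at most $3ne^{-z^2/2}$ indices $i\notin\S$ have $|a_i^\top\lambda|>Rz$. Therefore
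\[
\sqrt m\la\|v_{J^c}\|_1\le3\beta n\int_0^{z_0}Re^{Rz-z^2/2}\,dz .
\]
If $R\ge z_0$, the integral is at most $R\min\{z_0,(R-z_0)^{-1}\}e^{Rz_0-z_0^2/2}\la e^{Rz_0}m/n$. If $R<z_0$, it is at most $z_0^2e^{R^2/2}$, and then $\beta e^{Rz_0}\ge\beta e^{R^2}\ga m/(\beta n^2)\ge m^{-1/2}$. In both cases $\beta e^{Rz_0}\ga m^{-1/2}$, which also forces $Rz_0\ge1$. So $\|v\|^2\ge m_0\beta^2\sinh^2(Rz_0)\ga1$, proving \eqref{eq:frozen}.

Let $x$ be as in Theorem \ref{thm:frozen}, with $\dist(\xs,x)\le L^{-2}$. By (ii) and Lemma \ref{lem:std}(b),
\[
\|Ax_{\S^c}\|\ge\Big\|\min\big\{|A\xs|,\big||A\xs|-y\big|\big\}\Big\|-2\sqrt mL^{-2}\ge c'\sqrt m,
\]
where the last step is the law of large numbers. Now \eqref{eq:frozen} proves Theorem \ref{thm:frozen}.

In Theorem \ref{thm:main} with $b\ge2$, convergence is Lemma \ref{lem:conv} and the upper bound is trivial. If $X^\infty$ is within $L^{-2}$ of the line $\R\xs$, then $\|AX^\infty_{\S^c}\|\ge\varsigma_0\sqrt m/2$ and \eqref{eq:frozen} applies. So the distance from $X^\infty$ to this line is $\ga1$ in any case. As $\|X^\infty\|\le CL^2$, the same is true of $\widehat{X^\infty}$. \qed

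\subsection{Proof of Theorem \ref{thm:main} for $1<b<2$}\label{sec:dyn}
Let $q$ be a large constant and set
\begin{gather*}
\rho_0=\sqrt{k/m}+N^{-\chi(b)/2},\qquad\rho=L^q\rho_0,\qquad K=\lfloor L^{18}m\rho^2\rfloor,\qquad\kappa=L^{-10}m^{-1/2},\\
\Theta=\arcsinh(\kappa/\beta)-3,\qquad e^{R_*^2/2}=LN^{b-1},\qquad z_*=\Theta/R_*,\qquad T=R_*\sqrt m/\varsigma .
\end{gather*}
Until Stage (iii), the exponents hidden in $\la$ do not depend on $q$. Thus a quantity that is $\la\rho_0$ is $o(\rho)$ when $q$ is large. Also $\rho\le n^{-c}$, so any positive power of $\rho$ absorbs all logarithms.

The scores $\gamma_i=a_i^\top\xi/\|\xi\|$, $i\notin\S$, are i.i.d.\ standard normal. Let $\cJ=\S\cup\{i\notin\S:|\gamma_i|>z_*\}$, and define
\[
\omega_i(R)=\beta e^{R|\gamma_i|}\one\{i\notin\cJ\},\qquad\bar\psi(R)=\frac\beta R\sum_{i\notin\cJ}\gamma_i\sinh(R\gamma_i),\qquad\bar\phi(R)=\frac{R\bar\psi(R)}{\varsigma\sqrt m}.
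\]
All of these increase with $R$. We need four more lemmas.

\begin{lemma}\label{lem:ref}
Let $M(R)=\beta ne^{R^2/2}$. With high probability $|\cJ|\la m\rho_0^2$, and for $0<R\le R_*$,
\[
\frac{cM(R)}{1+R}\le\bar\psi(R)\le L^2M(R),\qquad\|\omega(R)\|_1\la M(R),\qquad\sqrt m\|\omega(R)\|\la\rho_0M(R).
\]
In particular $\bar\phi(R_*)\ge2$ and $\bar\phi(2)=o(1)$.
\end{lemma}

\begin{lemma}\label{lem:radial}
With high probability, the following holds for all $0<\|\lambda\|\le n$ and all $\cK\supseteq\S$ with $|\cK|\le m$. If $v=(\beta\sinh A^\top\lambda)_{\cK^c}$ has $\|v\|_\infty\le1$, then the component of $Av$ orthogonal to $\lambda$ has norm at most $C\sqrt{mL}\|v\|+n^{-10}$.
\end{lemma}

We measure sign errors by the seminorm
\[
\mass(p)=\sup\Big\{\frac1m\sum_j|p_j|\,y_j\big(1+|A_j^\top x|\big):\ x\text{ is $K$-sparse},\ \|x\|\le1\Big\},\qquad p\in\R^m .
\]
It is monotone in $|p|$. For a set $W$ we write $\mass(W)=\mass(\one_W)$.

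\begin{lemma}\label{lem:sign}
Let $\cB=\{j:|g_j|\le4\rho y_j\}$. With high probability $\mass(\cB)\le C\nu\rho$, and for all $K$-sparse $d$ with $\|d\|\le1/4$ and all $\phi\in[\rho,1]$,
\begin{align*}
\mass\big(\{j:|g_j|+\phi y_j\le|A_j^\top d|\}\big)&\le C\|d\|\min\{\nu+\|d\|,\|d\|/\phi\}+\rho^{3/2},\\
\mass\big(\{j:y_j\le|A_j^\top d|\}\big)&\le C\|d\|^{3/2}+\rho^{3/2}.
\end{align*}
Moreover, $\mass(W)\la\|y_W\|_1/m+\rho^2$ for every $W$, and $\mass(\{j:y_j\le\rho^{2/5}\})\la\rho^{6/5}$.
\end{lemma}

\begin{lemma}\label{lem:warm}
Let $t_1=\lceil kL^3/\eta\rceil$ and $T_1=\eta t_1$. Choose the sign of $\xs$ so that $\xs_{I_0}>0$. With high probability,
\[
D_\Phi(\bar x,X^{t_1}_\S)\la\sqrt k\rho_0^2,\quad\|X_\S^{t_1}-\bar x\|=o(1),\quad\|\theta^{t_1}_{\S^c}\|_\infty=o(1),\quad\|r^{t_1}\|\le2\nu\sqrt m .
\]
The vector $\Xi=m\lambda^{t_1}-T_1\xi$ satisfies $\|\Xi\|\le C\sqrt mT_1$ and $\max_{i\notin\S}|a_i^\top\Xi|=o(m)$. It splits as $\Xi'+\Xi''$ with $\|\Xi'\|_\infty\la T_1$ and $\|\Xi''\|\la\sqrt kT_1$.
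\end{lemma}
The two restrictions on $k$ give
\begin{equation}\label{eq:k}
\beta n\le\sqrt m/k,\qquad T_1^2/m\le n^{-c}\rho_0 .
\end{equation}

\textbf{Stage (i): decomposition of the trajectory after the warm-up}\\
Define a clock recursively, starting from $\ell_{t_1}=T_1$. Given $\ell_t$, let
\[
R_t=\varsigma\ell_t/\sqrt m,\qquad\cO_t=\{i\notin\S:|\theta^t_i-R_t\gamma_i|>2\},\qquad\cK_t=\cJ\cup\cO_t .
\]
Split the error into $h^t=X^t_{\cK_t}-\bar x$ and $v^t=X^t_{\cK_t^c}$, and define $\psi_t$, $e^t$, $\phi_t$ and $\ell_{t+1}$ by
\[
Av^t=\psi_t\lambda^t+e^t,\quad e^t\perp\lambda^t,\qquad\phi_t=\psi_t\ell_t/m,\qquad\ell_{t+1}=\ell_t+\eta(1-\phi_t).
\]
If $\lambda^t=0$, take $\psi_t=\beta n$. For a sequence $f^t$, define the weighted time average $[f]_t$ by
\[
[f]_{t_1}=0,\qquad\ell_{t+1}[f]_{t+1}=(1-\eta\psi_t/m)\,\ell_t[f]_t+\eta f^t.
\]
Thus $[f]_{t+1}$ is a convex combination of $[f]_t$ and $f^t$, with weight $\eta/\ell_{t+1}$ on the latter.

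Let $\cW_t=\{j:\sgn(A_j^\top X^t)\ne s^\star_j\}$ be the set of wrong signs, and let $p^t=[\one_{\cW}]_t$. Since
\begin{equation}\label{eq:res}
r^t=\xi-2s^\star y\one_{\cW_t}-Ah^t-e^t-\psi_t\lambda^t,
\end{equation}
we have, with $\pi_t=\prod_{t_1\le\tau<t}(1-\eta\psi_\tau/m)$,
\begin{equation}\label{eq:lambda}
m\lambda^t=\ell_t\xi+\pi_t\Xi+\Delta^t,\qquad\Delta^t=-\ell_t\big(2s^\star yp^t+A[h]_t+[e]_t\big).
\end{equation}

Let $t_2,t_3,t_4$ be the first times $t\ge t_1$ at which $\phi_t$ exceeds $\rho$, $\sqrt\rho$ and $1/2$, respectively. We give up on the measurements in
\[
\cB_t=\cB\cup\{j:p_j^\tau>1/4\text{ for some }t_2\le\tau\le t\},
\]
and call $\cE_t=\cW_t\setminus\cB_t$ the set of fresh errors. Write $\phi_t^+=\max\{\phi_t,\rho\}$.

\medskip
\textbf{Stage (ii): the overfitting period}\\
Let $r_0$ be a small constant. We prove the following by induction, for $T_1\le\eta t\le2\sqrt mL^5$:
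\begin{align}
&\mass(p^t)+\mass(\cB_t)\le\sqrt\nu\rho,\tag{I1}\\
&\textstyle\sum_{t_1\le\tau<t}\big(\|h^\tau\|+\|e^\tau\|/\sqrt m\big)\le L^2\rho\,t,\tag{I2}\\
&\ell_t\ge\max\{T_1,\eta t/(2L^5)\},\qquad\bar\phi(R_t)\le1+2\rho^{3/7},\tag{I3}\\
&\|h^t\|\le r_0.\tag{I4}
\end{align}
They hold at $t_1$ by the lemmas. Assume them up to time $t$. By (I3) and Lemma \ref{lem:ref}, $R_t\le R_*$ and $\ell_t\le T$. Hence $|\theta_i^t|\le\Theta+2$ and $|X_i^t|\le\kappa$ outside $\cK_t$.

\medskip
\textbf{Stage (ii), part (a): the set $\cK_t$ is small}\\
Apply (I1) and (I2) to \eqref{eq:lambda}, using that the earlier $h^\tau$ are $K$-sparse and that $\|yp^t\|^2\le Lm\,\mass(p^t)$. This gives $\|\Delta^t\|_1\le5L^7m^{3/2}\rho$ and $\|\Delta^t\|\la m\sqrt\rho$. With \eqref{eq:k} it follows that
\begin{equation}\label{eq:ray}
\|\lambda^t-\ell_t\xi/m\|\le\rho^{4/9}.
\end{equation}
Each $i\in\cO_t$ has $|a_i^\top\Delta^t|\ge m$. Applying \eqref{eq:chevet} to $\Delta^t$ and a sign vector on $\cO_t$ yields
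\[
|\cO_t|\le CL\big(L^7\sqrt m\rho\sqrt{|\cO_t|}+\rho^{4/9}|\cO_t|\big).
\]
So $|\cO_t|\le CL^{16}m\rho^2$ and $|\cK_t|\le K$. This part does not use (I4) at time $t$.

\medskip
\textbf{Stage (ii), part (b): the clock}\\
We have $\psi_t\|\lambda^t\|^2=\beta\sum_{i\notin\cK_t}\theta_i^t\sinh\theta_i^t$. Suppose first that $R_t\ge1/L$, and write $\omega=\omega(R_t)$. Comparing this sum with $R_t^2\bar\psi(R_t)$ term by term, and using \eqref{eq:chevet} and \eqref{eq:ray}, we get
\[
\big|\psi_t\|\lambda^t\|^2-R_t^2\bar\psi(R_t)\big|\le CL\sum_{i\notin\cJ}\omega_i|\theta_i^t-R_t\gamma_i|\la\rho^{4/9}\big(\sqrt m\|\omega\|+\|\omega\|_1\big).
\]
By Lemma \ref{lem:ref} and \eqref{eq:ray},
\begin{equation}\label{eq:precise}
|\psi_t/\bar\psi(R_t)-1|=|\phi_t/\bar\phi(R_t)-1|\le\rho^{3/7}.
\end{equation}
Also $\|v^t\|\le C\|\omega\|\la\phi_t\rho_0$.

If $R_t<1/L$, then $|\theta_i^t|\le3$ outside $\cK_t$. By Lemma \ref{lem:std}(b), both $\psi_t$ and $\bar\psi(R_t)$ lie in $[c\beta n,C\beta n]$. Since $\|\lambda^t\|\le C\eta t/\sqrt m\la\ell_t/\sqrt m$, we get $\|v^t\|\le C\beta\sqrt n\|\lambda^t\|\la\phi_tN^{-1/2}\le\phi_t\rho_0$.

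In both cases, with Lemma \ref{lem:radial},
\begin{equation}\label{eq:clock}
c\le\frac{\phi_t}{\bar\phi(R_t)}\le C,\quad\phi_t\le1+4\rho^{3/7},\quad\psi_t\le2\sqrt m,\quad\|v^t\|+\frac{\|e^t\|}{\sqrt m}\la\phi_t^+\rho_0 .
\end{equation}
For the bound on $\psi_t$ we used $\psi_t\la\beta n$ if $R_t\le1$, and $\ell_t\ge\sqrt m$ otherwise.

Up to $t_4$ the clock increases and $\eta t/2\le\ell_t\le\eta t$. When $R_t\ge1$, one step changes $\bar\phi(R_t)$ by a factor $1+O(L/\sqrt m)$. The clock increases only if $\phi_t<1$ and decreases only if $\phi_t>1$. By \eqref{eq:precise}, we obtain $\bar\phi(R_{t+1})\le1+2\rho^{3/7}$, and $\bar\phi(R_\tau)\ge0.4$ for $t_4\le\tau\le t+1$. The last bound implies $R_\tau\ge2$ and $\ell_\tau\ge\sqrt m$. This proves (I3) at $t+1$.

Since $\bar\psi$ increases, we also have, for $\tau\le t$,
\begin{equation}\label{eq:growth}
\phi_\tau\ge c\rho\,\tau/t_2\quad(t_2\le\tau<t_3),\qquad\phi_\tau\ge c\sqrt\rho\quad(\tau\ge t_3).
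\end{equation}
Finally, for $\tau<t_3$, Lemma \ref{lem:ref} gives $R_\tau\le1$ or $e^{R_\tau^2/2}\le C\sqrt\rho N^{b-1}$. As $\rho\le n^{-c}$, there is a constant $\Omega_0\ge1$, depending only on $b$ and $\epsilon_0$, such that
\begin{equation}\label{eq:gap}
R_\tau\le(1-1/\Omega_0)R_*\qquad(\tau<t_3).
\end{equation}

\textbf{Stage (ii), part (c): fresh sign errors}\\
By \eqref{eq:lambda},
\begin{equation}\label{eq:margin}
s^\star AX^t=(1-\phi_t)|g|+\phi_t(1-2p^t)y+s^\star(Ah^t+f'+f''),
\end{equation}
where $f'=\psi_t\pi_t\Xi'/m$ and $f''=\psi_t\pi_t\Xi''/m+e^t-\phi_t(A[h]_t+[e]_t)$. From (I2), (I3), \eqref{eq:k} and \eqref{eq:clock},
\[
\|f'\|_\infty\la m^{-1/2}+\phi_tT_1/\sqrt m,\qquad\|f''\|\la\sqrt m\,\phi_t^+\rho .
\]
The two terms of the first bound correspond to $R_t\le1$ and $R_t>1$. For $j\in\cE_t$, entry $j$ of \eqref{eq:margin} is non-positive.

\emph{Case 1: $\phi_t\le1/2$.} If $t<t_2$, we use $j\notin\cB$. If $t\ge t_2$, we use $p_j^t\le1/4$ and \eqref{eq:growth}. Either way,
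\[
|g_j|+\phi_t^+y_j\le C\max\{|A_j^\top h^t|,\ |f'_j+f''_j|\}.
\]
Lemma \ref{lem:sign} handles the indices for which the first term is the larger. For the others, put $s=2\|f'\|_\infty+m^{-1/2}+(\|f''\|^2/m)^{1/3}$. Those with $|f'_j+f''_j|\le s$ number at most $Cms$ and have $y_j\le Cs/\phi_t^+$. The rest have $y_j\le C(f''_j)^2/(s\phi_t^+)$. The sum of $y_j/m$ over both groups is at most
\[
Cs^2/\phi_t^+\la(m\rho)^{-1}+T_1^2/m+\rho^{4/3}\la L^{-2q}\rho .
\]

\emph{Case 2: $\phi_t>1/2$.} Now $y_j/4\le|A_j^\top h^t|+|f''_j|+o(\rho^{2/5})$. So $y_j\le\rho^{2/5}$, or $y_j\le10|A_j^\top h^t|$, or $\rho^{2/5}<y_j\le10|f''_j|$. Lemma \ref{lem:sign} handles the first two groups. The sum of $y_j/m$ over the third is $\la\rho^{8/5}$.

In both cases, Lemma \ref{lem:sign} gives
\begin{equation}\label{eq:fresh}
\mass(\cE_t)\le C\|h^t\|\min\{\nu,\|h^t\|/\phi_t^+\}+C\|h^t\|^{3/2}+\iota,\qquad\iota\la L^{-2q}\rho .
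\end{equation}
For small $r_0$ and $\nu$, this and (I1) imply
\begin{equation}\label{eq:wrong}
\mass(\cW_t)\le\|h^t\|/10+2\sqrt\nu\rho .
\end{equation}

\textbf{Stage (ii), part (d): the large coordinates}\\
Consider the primal potential
\[
D_t=D_\Phi(\bar x,X^t_\S)+\sum_{i\notin\S}\int_0^{|\theta_i^t|}(\beta\sinh s-\kappa)_+\,ds .
\]
Its gradient in $\theta^t$ is the vector $\tilde h^t$ that equals $X^t-\bar x$ on $\S$ and $\sgn(X^t)(|X^t|-\kappa)_+$ off $\S$. This vector is supported on $\cK_t$, and $\|\tilde h^t-h^t\|\le\kappa\sqrt K\le\rho/L$. The dual potential is $V_t=\|\ell_tA[\tilde h]_t\|^2/(2m)$. Let $\Lambda=\|\tilde h^t_{\cJ^c}\|_1$. Take $\Omega=\Theta$, or alternatively $\Omega=\Omega_0$ if $t<t_3$.

If $i\notin\cJ$ and $\tilde h^t_i\ne0$, then $|\theta_i^t|>\Theta+3$ and $R_t|\gamma_i|\le\Theta R_t/R_*$. So $a_i^\top(\pi_t\Xi+\Delta^t)$ has the sign of $\tilde h^t_i$, and by \eqref{eq:gap},
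\[
\sgn(\tilde h^t_i)\,a_i^\top\Delta^t/m\ge2+\Theta(1-R_t/R_*)\ge\Theta/\Omega .
\]
All entries of $A^\top\Xi/m$ and $A^\top\Delta^t/m$ are bounded by $C'L$, because those of $\theta^\tau$ and $\ell_\tau\zeta$ are. Their restrictions to $\cJ$ thus have norm $\la\sqrt m\rho_0$. Further, $\|\zeta_\cJ\|\la\rho_0$, and $|\zeta_i|\le\Theta/T$ off $\cJ$.

Write $G=A^\top r^t/m$. Inserting these facts, \eqref{eq:clock} and Lemma \ref{lem:std}(b) into \eqref{eq:res} and \eqref{eq:lambda}, we find
\begin{align}
\langle G,\tilde h^t\rangle&\le\frac\Theta T\Lambda-0.9\|\tilde h^t\|^2+\big(2\mass(\cW_t)+o(\rho)\big)\|\tilde h^t\|,\label{eq:primal}\\
\frac1m\big\langle\ell_tA[\tilde h]_t,A\tilde h^t\big\rangle&\le-\frac\Theta\Omega\Lambda+T\big(2\mass(p^t)+o(\rho)\big)\|\tilde h^t\|.\label{eq:dual}
\end{align}
The same facts give $\|G_{\cK_t}\|\le C\|h^t\|+C'L^{10}\rho$. During one step, the coordinates outside $\cK_t$ contribute nothing to the primal potential, and the others have second derivative at most $CL^2$. Hence
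\begin{align*}
D_{t+1}-D_t&\le\eta\langle G,\tilde h^t\rangle+C\eta^2L^2\|G_{\cK_t}\|^2,\\
V_{t+1}-V_t&\le\frac\eta m\big\langle\ell_tA[\tilde h]_t,A\tilde h^t\big\rangle+2\eta^2\|\tilde h^t\|^2 .
\end{align*}
In $U_t=D_t+\Omega V_t/T$ the terms in $\Lambda$ cancel. With (I1), \eqref{eq:wrong} and $\eta\le L^{-25}$, we obtain
\[
U_{t+1}-U_t\le-\tfrac\eta2\|h^t\|^2+C\eta\,\Omega^2\nu\rho^2.
\]
Since $U_{t_1}\la\sqrt k\rho_0^2$ is $o(T_1\rho^2)$, summation gives
\begin{equation}\label{eq:energy}
\sum_{\tau=t_1}^t\|h^\tau\|^2\le C\,\Omega^2\nu\rho^2\,t .
\end{equation}
With $\Omega=\Theta\le CL$, this and \eqref{eq:clock} prove (I2) at $t+1$.

\medskip
\textbf{Stage (ii), part (e): the signs freeze}\\
Let $t'=\min\{t+1,t_2\}$, and define the vector
\[
\Sigma=\frac\eta{\ell_{t'}}\sum_{t_1\le\tau<t'}\one_{\cE_\tau}+\sum_{t'\le\tau\le t}\frac\eta{\ell_{\tau+1}}\one_{\cE_\tau}.
\]
Until an index enters $\cB_\tau$, all of its errors are fresh. Hence $\Sigma_j>1/4$ on $\cB_{t+1}\setminus\cB$, and $p_j^{t+1}\le\Sigma_j$ off $\cB_{t+1}$. It follows that
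\[
\mass(p^{t+1})+\mass(\cB_{t+1})\le2\mass(\cB)+9\mass(\Sigma).
\]
We bound $\mass(\Sigma)$ by \eqref{eq:fresh} and \eqref{eq:energy}, splitting time into $O(L)$ dyadic blocks. The weight of time $\tau$ in $\Sigma$ is $\la1/\tau$. So the last two terms of \eqref{eq:fresh} contribute $\la\rho^{3/2}+\iota$, which is $o(\rho)$. For the first term there are three ranges.
\begin{itemize}
\item For $\tau<t'$, take $\nu$ in the minimum and use $\ell_{t'}\ge\eta t'/2$. The contribution is at most $C\Omega_0\nu\rho$.
\item For $t_2\le\tau<t_3$, use \eqref{eq:growth}. The contribution is at most
\[
\frac{Ct_2}\rho\sum_\tau\frac{\|h^\tau\|^2}{\tau^2}\le C\Omega_0^2\nu\rho,
\]
because the dyadic blocks form a geometric series.
\item For $\tau\ge t_3$, use \eqref{eq:growth} and $\Omega=\Theta$. The contribution is $\la\rho^{3/2}$.
\end{itemize}
Thus $\mass(p^{t+1})+\mass(\cB_{t+1})\le C\Omega_0^2\nu\rho$, with $C$ independent of the noise law. This proves (I1) at $t+1$ if $\sigma_0$ is small.

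It remains to prove (I4). Take the inner product of \eqref{eq:res} with $Ah^t$. The vectors $r^t,\xi,e^t,\psi_t\lambda^t$ all have norm at most $C\nu\sqrt m$, so \eqref{eq:wrong} yields $\|h^t\|\le C\nu$. Part (a) now applies at $t+1$, and $\|h^{t+1}-h^t\|\le\|X^{t+1}-X^t\|+2\kappa\sqrt K=o(1)$. This closes the induction.

\medskip
\textbf{Stage (iii), part (a): the upper bound}\\
Since $\ell_t\le T$, we have $\eta t_4\le2T+1$. From $t_4$ on, $\bar\phi(R_t)\ge0.4$, so Lemma \ref{lem:ref} gives
\begin{equation}\label{eq:late}
\beta ne^{R_t^2/2}\ge c'\sqrt mL^{-5/2}.
\end{equation}
Put $R=\|\lambda^t\|=R_t+O(\rho^{4/9})$, and let $u$ be a unit vector. The set $\{a:|a^\top\lambda^t|>R^2,\ |a^\top u|>1/4\}$ has Gaussian measure at least $\tail(R)/2$. As $b<2$, we have $n\tail(R)\gg m_0$, and Lemma \ref{lem:std}(e) gives
\[
u^\top H_tu\ge c\beta\cosh(R^2)\,n\tail(R)\ge c'\sqrt mL^{-3}.
\]
By Lemma \ref{lem:conv}, $\|r^t\|\le e^{-c'L^2}$ and $\|X^\infty-X^t\|\le n^{-5}$ once $\eta t\ge\sqrt mL^5$. By \eqref{eq:energy}, some $t$ with $\sqrt mL^5\le\eta t\le2\sqrt mL^5$ has $\|h^t\|\la\rho$. With \eqref{eq:clock} we conclude that $\|X^\infty-\bar x\|\la\rho_0$. Since $|\frac1m\sum_jY_j-1|\la m^{-1/2}$ with high probability, the upper bound in \eqref{eq:main} follows.

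\medskip
\textbf{Stage (iii), part (b): the lower bound}\\
We may assume $N^{-\chi(b)}\ge k/m$. Let $z_1=\min\{2R_*,z_*\}$. The computation \eqref{eq:exponents} in the Appendix shows that
\[
ne^{-z_1^2/2}\ga mN^{-\chi(b)},\qquad\beta^2ne^{2R_*z_1-z_1^2/2}\ga N^{-\chi(b)}.
\]
As $z_1\ge c\sqrt L$, we can choose $z=z_1-C\log L/\sqrt L$ so that $n\tail(z)\ge8K$. With high probability, at least $n\tail(z)/2$ indices $i\notin\S$ have $|\gamma_i|>z$. At the time $t$ chosen in part (a), at most $K$ of them lie in $\cO_t$. Moreover, \eqref{eq:late} gives $R_t\ge R_*-C\log L/\sqrt L$. Therefore
\[
\|X^t_{\S^c}\|^2\ge\tfrac14n\tail(z)\,\beta^2\sinh^2(R_tz-2)\ga N^{-\chi(b)}.
\]
The same bound holds for $X^\infty$ and for its rescaling. \qed

\subsection{Proof of Theorem \ref{thm:linear}}
Run \eqref{eq:md} with $r^t=Y-AX^t$, $X^0=0$ and $\eta=L^{-25}$. Lemma \ref{lem:conv} holds with the same proof. The limit satisfies $AX^\infty=Y$ and $\nabla\Phi(X^\infty)=A^\top\lambda^\infty$, so it equals $x^\dagger$.

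For $b\ge2$, the upper bound follows from $\|x^\dagger\|\le CL^2$. If $\|x^\dagger-\xs\|\le L^{-2}$, then $\|Ax^\dagger_{\S^c}\|\ge\sigma\sqrt m/2$, and \eqref{eq:frozen} gives the lower bound.

For $b<2$, follow Section \ref{sec:dyn} with $\bar x=\xs$, with $\xi$ the regression noise, and with $\cW_t=\emptyset$. In the proof of Lemma \ref{lem:warm}, the population gradient is $w-\xs$, and $\|w^t\|\le3$ follows from $\|r^t\|\le\|Y\|$. So Step 1 and the sign estimates are not needed, and \eqref{eq:warm} holds with the minimum replaced by its second term. In Stage (ii), omit (I1), (I4) and parts (c) and (e). Part (d) holds with $\nu=1$, since all terms in $\mass$ vanish. The remaining parts are unchanged. \qed

\section{Conclusion}
Under the assumptions of Theorem \ref{thm:main}, running mirror descent to convergence adds $(m/n)^{\chi(b)}$ to the squared error, up to logarithms. This quantifies what early stopping contributes beyond the geometry of the mirror map, and locates two transitions, at $b=4/3$ and $b=2$.

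Our results are asymptotic, and the powers of $\log n$ are not optimized. The sparsity condition is stronger than the condition $m\gtrsim k^2\log^2n$ of \cite{WR21}, and the admissible noise level in our proof shrinks as $b\uparrow2$. We have not treated $b\le1$. For the intensity loss, we have established only the third phase.

\begin{thebibliography}{99}\small
\bibitem{ALSS26} R. Adamczak, G. Lecu\'e, Z. Shang and M. Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.
\bibitem{BLLT20} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 117, 2020.
\bibitem{BMR21} P. Bartlett, A. Montanari and A. Rakhlin. Deep learning: a statistical viewpoint. \emph{Acta Numerica}, 30, 2021.
\bibitem{B25} R. Berthier. Diagonal linear networks and the lasso regularization path. arXiv:2509.18766, 2025.
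\bibitem{BBL05} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
\bibitem{CLM16} T. Cai, X. Li and Z. Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. \emph{Annals of Statistics}, 44, 2016.
\bibitem{CL22} N. Chatterji and P. Long. Foolish crowds support benign overfitting. \emph{JMLR}, 23, 2022.
\bibitem{DT19} A. Dalalyan and P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. \emph{NeurIPS}, 2019.
\bibitem{D81} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B}, 24, 1981.
\bibitem{DRSY22} K. Donhauser, N. Ruggeri, S. Stojanovic and F. Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. \emph{ICML}, 2022.
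\bibitem{GHS20} U. Ghai, E. Hazan and Y. Singer. Exponentiated gradient meets gradient descent. \emph{ALT}, 2020.
\bibitem{MVSS20} V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE Journal on Selected Areas in Information Theory}, 1, 2020.
\bibitem{NI25} S. Nishiyama and M. Imaizumi. Precise dynamics of diagonal linear networks: a unifying analysis by dynamical mean-field theory. arXiv:2510.01930, 2025.
\bibitem{ORXYY16} S. Osher, F. Ruan, J. Xiong, Y. Yao and W. Yin. Sparse recovery via differential inclusions. \emph{Applied and Computational Harmonic Analysis}, 41, 2016.
\bibitem{V12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.
\bibitem{WDY22} G. Wang, K. Donhauser and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{AISTATS}, 2022.
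\bibitem{WZGAC18} G. Wang, L. Zhang, G. Giannakis, M. Ak\c{c}akaya and J. Chen. Sparse phase retrieval via truncated amplitude flow. \emph{IEEE Transactions on Signal Processing}, 66, 2018.
\bibitem{W20} B. Woodworth, S. Gunasekar, J. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry and N. Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem{WR20} F. Wu and P. Rebeschini. A continuous-time mirror descent approach to sparse phase retrieval. \emph{NeurIPS}, 2020.
\bibitem{WR21} F. Wu and P. Rebeschini. Nearly minimax-optimal rates for noisy sparse phase retrieval via early-stopped mirror descent. arXiv:2105.03678, 2021.
\bibitem{ZG23} M. Zhou and R. Ge. Implicit regularization leads to benign overfitting for sparse linear regression. \emph{ICML}, 2023.
\end{thebibliography}

\appendix
\section{Proof of supporting lemmas}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
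We have $\|r^0\|\le C\sqrt m$. Suppose that $\|r^t\|\le\|r^0\|$, so that $\|AX^t\|\le C\sqrt m$. By Lemma \ref{lem:std}(b), there is $x$ with $Ax=AX^t$, $\|x\|\le C$ and $\|x\|_1\le C\sqrt m$. Since $\theta^t-\theta^0$ is orthogonal to $x-X^t$, convexity gives
\[
D_\Phi(X^t,X^0)\le D_\Phi(x,X^0)\le\|x-X^0\|_1\|\nabla\Phi(x)-\theta^0\|_\infty\le C\sqrt mL.
\]
Fenchel's inequality at the dual point $\theta^0+\sgn X^t$ gives $D_\Phi(X^t,X^0)\ge\|X^t\|_1-C(1+\beta n)$. Hence $\|X^t\|_1\le C\sqrt mL$, and $\|X^t\|\le CL^2$ by \eqref{eq:block}.

Sort the entries of $d=\beta\cosh\theta^t$ into blocks of size $\lfloor m/L^2\rfloor$. This gives $\|H_t\|\le Cm\|d\|_\infty+CL^2\|d\|_1\le CmL^2$. As $\|a_i\|\le2\sqrt m$, each $\theta_i$ moves by at most $C\eta$ in one step. So $AX^{t+1}=AX^t+\frac\eta m\bar Hr^t$ for a symmetric matrix with $H_t/3\preceq\bar H\preceq3H_t$. Because $y\ge0$, updating the signs cannot increase the residual. Thus $\|r^{t+1}\|\le\|(I-\frac\eta m\bar H)r^t\|$, and the claims follow by induction.
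\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ref}]
We have $\Theta=b\log N+O(\log L)$, $\beta^2n=N^{1-2b}$, and $z_*/R_*\to b/(2b-2)>1$. Put $\chi_1=(2-b)^2/(4b-4)$, and note that $\chi_1-(3-2b)=(3b-4)^2/(4b-4)\ge0$. Up to factors $L^{O(1)}$,
\begin{equation}\label{eq:exponents}
\begin{aligned}
ne^{-z_*^2/2}&=mN^{-\chi_1},&\qquad\beta^2ne^{2R_*z_*-z_*^2/2}&=N^{-\chi_1},\\
ne^{-2R_*^2}&=mN^{5-4b},&\beta^2ne^{2R_*^2}&=N^{2b-3}.
\end{aligned}
\end{equation}
For $b<4/3$ we have $2R_*<z_*$ and $5-4b>2b-3$. For $b>4/3$ we have $z_*<2R_*$. At $b=4/3$ the two rows agree.

The bound on $|\cJ|$ follows from Markov's inequality. With $z_R=\min\{2R,z_*\}$,
\[
\E\bar\psi(R)\le M(R),\qquad\E\|\omega(R)\|_1\le2M(R),\qquad\E\|\omega(R)\|^2\le2\beta^2ne^{2Rz_R-z_R^2/2}.
\]
The function $2Rz_R-z_R^2/2-R^2$ increases on $[0,z_*]$, and $M(R_*)=L\sqrt m$. So \eqref{eq:exponents} shows that the last expectation is $\la N^{-\chi(b)}M(R)^2/m$. Apply Markov's inequality at $R_*$ and at the $O(L)$ points where $R^2$ is an integer. Monotonicity then gives the upper bounds for all $R$.

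For the lower bound, $\bar\psi(R)\ge\beta\sum_{i\notin\cJ}\gamma_i^2\ge c\beta n$ by Lemma \ref{lem:std}(b). If $R\ge1$, Lemma \ref{lem:std}(e) provides at least $cn\tail(R)$ indices outside $\cJ$ with $|\gamma_i|>R$. Each contributes at least $\beta\sinh(R^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:radial}]
Clip the entries of $v$ to $[-1,1]$, which makes $v$ a $2\|A\|$-Lipschitz function of $\lambda$. Fix $\lambda$ and $\cK$, and let $P$ be the projection onto $\lambda^\perp$. The matrix $PA$ is independent of $A^\top\lambda$, so given $v$ we have $PAv\sim\mathcal N(0,\|v\|^2P)$. Thus $\|PAv\|\le C\sqrt{mL}\|v\|$ except with probability $e^{-100mL}$. Take a union bound over $\cK$, over an $n^{-20}$-net of directions, and over an $n^{-20}$-grid of radii. Passing to a general $\lambda$ costs at most $n^{-10}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sign}]
By Lemma \ref{lem:std}(a) and (d), replacing $y_j$ and $|A_j^\top x|$ in the definition of $\mass$ by their minima with $L$ changes $\mass(W)$ by at most $CKL^2/m\la\rho^2$. This gives the bound for general $W$. Since the noise has a bounded density, $\P[0<y_1\le\rho^{2/5}]\le C'\rho^{4/5}$, and Markov's inequality gives the last claim.

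For the other claims, take an $n^{-10}$-net of the triples $(d,\phi,x)$, of cardinality $e^{CKL}$. Enlarge the right side of each inequality involving $d$ by $n^{-5}$, so that the net covers all triples. The truncated summands lie in $[0,2L^2]$. By Bernstein's inequality, uniformly over the net, their average is at most twice their mean plus $CKL^3/m$. It remains to bound the means. The terms caused by $n^{-5}$ are negligible, and we omit them.

Write $A_1=Z\xs+A^\perp$, where $Z$, $A^\perp$ and $\varepsilon_1$ are independent. The event $|g_1|+\phi y_1\le|A_1^\top d|$ implies $|Z|\le\varpi:=2|d^\top A^\perp|$, which has conditional probability at most $\varpi$. On this event,
\[
y_1\le\min\{\varpi+|\varepsilon_1|^{1/2},\ C\varpi/\phi\},\qquad|A_1^\top x|\le\varpi+|x^\top A^\perp|.
\]
So the mean is at most $C\|d\|\min\{\nu+\|d\|,\|d\|/\phi\}$. Likewise, $1\in\cB$ implies $|Z|\le8\rho|\varepsilon_1|^{1/2}$ and $y_1\le2|\varepsilon_1|^{1/2}$, so that mean is at most $C\nu^2\rho+o(\rho)$.

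Finally, $\P[0<y_1\le s]\le\P[|Z|\le s]\le s$, because the density of $Z^2$ decreases. Hence $\P[0<y_1\le|A_1^\top d|]\le\min_s(s+\|d\|^2/s^2)\le2\|d\|^{2/3}$. By H\"older's inequality with exponents $(8,8,4/3)$, the remaining mean is at most $C\|d\|^{3/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:warm}]
\textbf{Step 1: the population risk.}
For $w\ne0$, put $\varrho=\|w\|$, $\mu=\langle w,\xs\rangle/\varrho$ and $h=w-\bar x$. Then
\[
f(w):=\E F(w)=\tfrac12\E y_1^2+\tfrac12\varrho^2-\varrho\Gamma(\mu),\qquad\Gamma(\mu)=\E\big[y_1|\mu Z+\sqrt{1-\mu^2}Z'|\big],
\]
where $Z'$ is an independent standard normal. Without noise, $\Gamma$ equals
\[
\Gamma_0(\mu)=\tfrac2\pi\big(\sqrt{1-\mu^2}+\mu\arcsin\mu\big)=\tfrac2\pi+\tfrac1\pi\mu^2+\cdots,
\]
an even power series with non-negative coefficients that sum to one. By the Hermite expansion and the Cauchy--Schwarz inequality, $\Gamma-\Gamma_0$ is an even power series whose coefficients have absolute sum at most $\nu$. In particular, $\mu^2/4\le\Gamma(\mu)-\Gamma(0)\le\mu^2$.

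Let $\delta(w)=\Gamma(\mu)^2-\Gamma(0)^2-(\varrho-\Gamma(\mu))^2$, which is a constant minus $2f(w)$. Suppose that $\delta(w)\ge0$ and $\mu>0$. Then $0.15\le\varrho\le2.5$ and $\mu^2\ge c\delta(w)$. We claim that
\begin{equation}\label{eq:coh}
\langle\nabla f(w),h\rangle\ge c\min\{\mu,\|h\|^2\},\qquad\|\nabla f(w)\|\le C\min\{\mu,\|h\|\}.
\end{equation}

First, $\nabla f(w)=h+2\E[s_1^\star y_1A_1\one\{\sgn(A_1^\top w)\ne s_1^\star\}]$. The event implies $|g_1|\le|A_1^\top h|$, so the computation in the previous proof bounds the expectation by $C(\nu+\|h\|)\|h\|$. This proves \eqref{eq:coh} when $\|h\|$ is below a small constant.

Next, $\nabla f(w)=(\varrho-\Gamma)w/\varrho-\Gamma'\cdot(\xs-\mu w/\varrho)$, so that
\[
\langle\nabla f(w),h\rangle=(\varrho-\Gamma)(\varrho-\alpha\mu)+\alpha(1-\mu^2)\Gamma' .
\]
For small $\mu$, we have $\Gamma'=(2/\pi+O(\nu+\mu))\mu$ and $|\varrho-\Gamma|\le(2/\pi+O(\nu+\mu))\mu$. The inner product is then at least $(2/\pi-4/\pi^2-O(\nu+\mu))\mu$. This proves \eqref{eq:coh} when $\mu$ is below a small constant.

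For the remaining region, consider the noiseless case. There $|\varrho-\Gamma_0|\le\mu$ and $\Gamma_0'\ge2\mu/\pi$, and convexity gives $0\le\Gamma_0-\mu\le\frac2\pi(1-\mu)$. So the inner product is at least $(\varrho-\Gamma_0)^2+\frac2\pi\mu^2(1-\mu)$, which is positive unless $w=\xs$. The noise changes $\nabla f$, $\Gamma$ and $\bar x$ by at most $\nu$. Compactness in $(\varrho,\mu)$ completes the proof of \eqref{eq:coh} for small $\nu$.

\textbf{Step 2: concentration.}
Let $\epsilon=L^7\min\{\rho_0,m^{-1/3}\}$, so that $\epsilon\ge L^7\sqrt{k/m}$ and $k\epsilon\le n^{-c}$. Let $w$ be supported on $\S$ with $0.1\le\|w\|\le3$. Call $u\in\R^m$ admissible if $\|u\|\le L^4$ and at most $\epsilon m$ of its entries exceed $\epsilon$ in modulus. Put $r=\sgn(Aw+u)y-Aw-u$. With high probability, for all such $w$, all admissible $u$ and all $i$,
\begin{equation}\label{eq:unif}
\big\|(A^\top r/m+\nabla f(w))_{\S\cup\{i\}}\big\|+\big|\|r\|^2/(2m)-f(w)\big|\le L^2\epsilon .
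\end{equation}
Indeed, for $u=0$ and $w$ in an $n^{-10}$-net, Bernstein's inequality and a union bound give deviations at most $C'\sqrt{kL/m}$. They also give $\#\{j:|A_j^\top w|\le2\epsilon\}\le C\epsilon m$. Passing to general $w$ and $u$ thus changes at most $C\epsilon m$ signs. By the submatrix bound, this changes the gradient by at most $CL^{3/2}\epsilon$. All other changes are $O(L^4/\sqrt m)$.

\textbf{Step 3: the trajectory.}
Let $w^t=X^t_\S$ and $u^t=AX^t_{\S^c}$. By Bernstein's inequality, $X^0_{I_0}=\Gamma(\xs_{I_0})+O(\sqrt{L/m})$, so $\delta(X^0)\ge c/k$. We show by induction that for $t\le t_1$,
\[
\|\theta^t_{\S^c}\|_\infty\le\eta tL^2\epsilon=o(1),\qquad u^t\text{ is admissible},\qquad\delta(w^t)\ge\delta(X^0)/2,\qquad\langle w^t,\xs\rangle>0 .
\]
The first statement follows from \eqref{eq:unif} at the earlier times, as $\nabla f(w^\tau)$ vanishes off $\S$.

It implies $\|u^t\|\le C\beta n\|\lambda^t\|\le C\beta nT_1/\sqrt m\le CL^3$. If $\epsilon=L^7m^{-1/3}$, this makes $u^t$ admissible. Otherwise, Lemma \ref{lem:radial} gives $u^t=\psi\lambda^t+e$ with $0\le\psi\le C\beta n$ and $\|e\|\le CL^4N^{-1/2}$. By Lemma \ref{lem:std}(d), each earlier residual is a vector with entries at most $2L$ in modulus plus a vector of norm at most $C\sqrt kL^3$. Hence $\|\psi\lambda^t\|_\infty\le CL^6\sqrt{k/m}$, and $\|u^t\|_\infty\le L^7\rho_0=\epsilon$.

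One step changes $w$ by $o(1)$, so \eqref{eq:unif} applies at time $t$. The third statement then follows from $\|r^t\|\le\|r^0\|$. By \eqref{eq:coh}, one step changes $\langle w,\xs\rangle$ by at most $C\eta(\mu+L^2\epsilon)$, where $\mu\ge c/\sqrt k$ is the cosine before the step. This proves the fourth.

Now let $D_t=D_\Phi(\bar x,w^t)$ and $h=w^t-\bar x$. Coordinate $i$ contributes at most $h_i^2/|\bar x_i|$ to $D_t$ if $|h_i|\le|\bar x_i|/2$, and at most $CL|h_i|$ in general. So $c\|h\|^2\le D_t\le C\sqrt kL\|h\|^2$. With $G=A^\top r^t/m$, the bounds \eqref{eq:coh} and \eqref{eq:unif} give
\begin{equation}\label{eq:warm}
D_{t+1}-D_t\le\eta\langle G,h\rangle+C\eta^2\|G_\S\|^2\le-\frac{c\eta}{\sqrt k}\min\Big\{1,\frac{D_t}L\Big\}+C\eta L^4\epsilon^2 .
\end{equation}
Since $D_0\le C\sqrt kL$ and $T_1\ge kL^3$, we get $D_{t_1}\le C\sqrt kL^5\epsilon^2=o(1)$. Then $\|r^{t_1}\|\le\|s^\star y-AX^{t_1}\|\le\|\xi\|+o(\sqrt m)$. The claims about $\Xi$ follow from $\|r^t\|\le C\sqrt m$, from $T_1\|\zeta\|_\infty=o(1)$, and from the splitting of the residuals above.
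\end{proof}

\section{Technical lemma}
\begin{proof}[Proof of Lemma \ref{lem:std}]
(a) The bounds on $y,g,\xi,\zeta$ follow from sub-Gaussian tails and Bernstein's inequality. The count follows from Chernoff's bound at dyadic values of $s$. Since $m\ge n^{\epsilon_0}$, Rosenthal's inequality with a large fixed moment shows that $\frac1m\sum_jY_jA_{ji}^2=1+2(\xs_i)^2+O(m^{-0.4})$ uniformly in $i$. This gives the claim on $I_0$.

(b) The singular values of a $p\times p'$ standard Gaussian matrix with $p\ge p'$ lie within $\sqrt{p'}+s$ of $\sqrt p$, except with probability $2e^{-s^2/2}$ \cite[Corollary 5.35]{V12}. Take union bounds over submatrices.

(c) Inequalities like \eqref{eq:chevet} appear in \cite{DT19}; here is a direct proof. Write $u=\int_0^\infty\sgn(u)\one\{|u|>s\}\,ds$, and likewise for $x$. Two layers with supports of sizes $p$ and $p'$ contribute at most $C\sqrt L(p\sqrt{p'}+p'\sqrt p)$. Integrate, using
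\[
\int_0^\infty\#\{|u|>s\}\,ds=\|u\|_1,\qquad\int_0^\infty\sqrt{\#\{|u|>s\}}\,ds\le C\sqrt L\|u\| .
\]
For \eqref{eq:block}, sort $x$ into blocks of size $\lfloor m/L^2\rfloor$. The norms of all blocks but the first sum to at most $CL\|x\|_1/\sqrt m$, and (b) applies to each block.

(d) If $p'$ entries exceed $L$, their squared norm lies between $p'L^2$ and $C(p+p')L$.

(e) These sets are Boolean combinations of four half-spaces in $\R^m$, so their shatter coefficient on $2n$ points is at most $e^{CmL}$. Let $n'=n-k$, and let $\widehat P$ be the empirical measure of the set. The relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL05} state that, with high probability and uniformly over the sets,
\[
P-\widehat P\le2\sqrt{CmL\,P/n'},\qquad\widehat P-P\le2\sqrt{CmL\,\widehat P/n'}.
\]
The claim follows from the arithmetic--geometric mean inequality.
\end{proof}
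\end{document}
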